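# Green Offloading Without Slack: How Energy Exchange Rates Determine the Backlog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual queues enforce energy budgets in fog-assisted IoT systems, but their usual guarantees need stationary energy costs and budgets with slack. We remove both assumptions. Suppose only that a clairvoyant schedule keeps every virtual queue at most $\sigma$ for $T$ slots. How much backlog does an online scheme need? When the accessible fog nodes have a common transmission cost, we determine the answer up to system constants for every set of *exchange rates*, the ratios at which a task trades one node's energy for another's. It is $\Theta(\sigma k)$, where $k$ is the largest number of rates that are pairwise at least $k\sigma/T$ apart. A set of upper box dimension $d$ thus has growth exponent $d/(1+d)$. Node-dependent transmission costs break this law: with $N$ fog nodes, $O(NM)$ cost profiles can force backlog $\Omega(\sigma M^N/N)$. For the general model with unknown latencies, we achieve $O(\sqrt T)$ backlog together with $O(\sqrt{T\log T})$ regret against the clairvoyant schedule. The LAGO scheme incurs $\Omega(T^{2/3})$ in one of these two metrics, however it is tuned.

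**Index Terms:** Task offloading, energy constraints, virtual queues, adversarial queueing, bandit learning.

## I. Introduction

An IoT device that offloads a task saves its own processing energy, pays for a transmission, and draws on the budget of a fog node. Each decision therefore exchanges energy at one node for energy at another. Gao, Huang, Shao and Yang [1] proposed the LAGO scheme to make such decisions while learning latencies. Their model asks only that the energy coefficients be bounded and visible at the start of each slot. Their backlog bound $O(V/\epsilon)$, where $V\ge1$ is the weight on latency, further relies on a stationary policy that meets every budget with slack $\epsilon$.

We ask which property of the energy coefficients governs the backlog once stationarity and slack are gone. Three difficulties arise. The *first* is that wasted energy may never be recovered, so small mistakes accumulate. The *second* is that the feasible schedule is never revealed, and its early decisions may depend on the distant future. The *third* is that a fixed weight $V$ lets a scheme keep buying latency with energy that it cannot repay.

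**Table I. Comparison of guarantees** (regret is cumulative)

| Work | Input | Backlog | Regret |
|---|---|---|---|
| LAGO [1] | Stationary, slack $\epsilon$ | $O(V/\epsilon)$ on average | $O(T/V+\sqrt{T\log T})$ |
| Drift-plus-penalty [2], [3] | Feasible in fixed windows | $O(\sqrt{VT})$ | $O(T/V)$, costs known |
| Tracking [4], [5] | Feasible in fixed windows, finitely many rates | Bounded | Not considered |
| Theorem 1 | $\sigma$-feasible, common transmission cost | $\Theta(\sigma k)$ | Not considered |
| Theorem 3 | $\sigma$-feasible | $O(\sqrt{\sigma T})$ | $O(\sqrt{\sigma T}+\sqrt{T\log T})$ |

We make the following contributions.

- ⋄ **Backlog Law:** We find the optimal order of the backlog for every bounded set of exchange rates. One deterministic scheme attains it without knowing the set, and randomization does not improve the order.
- ⋄ **Effect of Transmission Costs:** We show that tiny differences between links can make the backlog of every online scheme exponential in $N$.
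- ⋄ **Learning Without Slack:** We attain square-root backlog and regret together, and we prove that LAGO cannot.

Section II reviews earlier work, and Sections III and IV set up the problem. Section V gives the algorithms, Section VI states the results, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

**Adversarial Scheduling:** The closest work is that of Andrews and Zhang [4], [5] on wireless scheduling with adversarial rates. They showed that infinite rate sets can make every deterministic online algorithm unstable, whereas a tracking algorithm is stable for finite rate sets even without slack. They also gave an exponential lower bound for MaxWeight. Theorem 1 replaces the distinction between finite and infinite sets by a tight growth rate in the offloading model.

Tracking imitates an offline solution of the previous window, so it needs feasibility within windows. Our assumption is weaker, and solving windows separately could lose $\sigma$ in every window.

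**Lyapunov Control:** Neely [2] and Liang and Modiano [3] analyzed drift-plus-penalty on arbitrary sample paths. Without slack, their bounds balance at $T^{2/3}$. Recent finite-time peak laws [6] concern stochastic loads inside the capacity region. Sinha and Vaze [7] obtained square-root regret and constraint violation, up to logarithms, without slack. Their benchmark is one fixed action that is feasible in every round, while ours changes over time and may borrow energy.

**Techniques We Build On:** Our lower bounds develop the device, from balancing games [8], of presenting a vector orthogonal to the current error. Our first potential is built on a zonotope, as in Bárány's treatment of such games [9]. The new step is Lemma 1, which makes it usable when the error is hidden. Exponential potentials are classical in load balancing [10], and maximizing over offline schedules is the work-function idea [11]. The combination of confidence bounds [12] with virtual queues follows [13] and [1].

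## III. System Model

### A. Basic Model

The device is node $0$, and the fog nodes are $1,\dots,N$. At the start of slot $t\in\{0,\dots,T-1\}$, the device observes:

- a set $\mathcal A(t)$ of at most $a_{\max}$ tasks, with sizes $L_i$ and computation demands $W_i>0$;
- a set $\mathcal N(t)\ni0$ of accessible nodes;
- nonnegative energy coefficients $\kappa_n(t)$ per cycle and $\eta_n(t)$ per transmitted bit.

The sequence of these data is the *input*. It is fixed in advance and otherwise arbitrary.

Let $u_0,\dots,u_N$ be the unit vectors. Assigning task $i$ to node $n$ consumes the energy vector
$$e_{i,0}=\kappa_0(t)W_i\,u_0,\qquad e_{i,n}=\eta_n(t)L_i\,u_0+\kappa_n(t)W_i\,u_n\quad(n\ge1).$$
Let $E(t)$ be the total vector consumed in slot $t$. We choose units so that $\sum_{i\in\mathcal A(t)}\max_{n\in\mathcal N(t)}\|e_{i,n}\|_1\le1$.

### B. Optimization Objectives

**Backlog:** For a budget vector $b$, define
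$$Q(0)=0,\qquad Q(t+1)=[Q(t)+E(t)-b]^+,\qquad B(T)=\max_{t\le T}\|Q(t)\|_\infty .$$
Thus $B(T)$ is the largest excess of consumption over budget at any node in any interval. It is the battery capacity needed when node $n$ recharges at rate $b_n$. The queues in [1] are $\tilde Q(t+1)=Q(t)+E(t)$, whose peak differs from $B(T)$ by at most one.

**Latency:** A task served at node $n$ reveals its processing time per cycle, in $[0,\phi_{\max}]$. If $n\ge1$, it also reveals its transmission time per bit, in $[0,\rho_{\max}]$. Observations are independent across tasks and identically distributed at each node, with unknown means $\phi_n$ and $\rho_n$. The mean latency is
$$d_{i,n}=\phi_nW_i+\rho_nL_i\mathbf 1\{n>0\}.$$
We choose units so that $\phi_{\max}W_i+\rho_{\max}L_i\le1/a_{\max}$.

## IV. Problem Formulation

Fix $1\le\sigma\le T$, both known. A schedule is *$\sigma$-feasible* if its backlog is at most $\sigma$. It may use the whole input and may split tasks among nodes. An input is $\sigma$-feasible if it has such a schedule. For example, if each consecutive block of $w$ slots can be served within its budget, the input is $2w$-feasible.

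The regret $R(T)$ of an online scheme is its expected total latency minus the least total mean latency of a $\sigma$-feasible schedule. Unlike [1], we do not divide by $T$.

**Exchange Rates:** An input has a *common transmission cost* if, in each slot, $\eta_n(t)$ has the same value $\eta(t)$ at all accessible fog nodes. This always holds if at most one fog node is accessible at a time. For such inputs we assume $\kappa_n(t)>0$ for $n\ge1$, and write
$$e_{i,n}=\eta(t)L_i\,u_0+c_{i,n}u_n,\qquad c_{i,0}=\kappa_0(t)W_i-\eta(t)L_i,\qquad c_{i,n}=\kappa_n(t)W_i\quad(n\ge1).$$

If $c_{i,0}\le0$, local processing uses the least energy at every node. Otherwise, the *exchange rates* of task $i$ are the ratios $c_{i,m}/c_{i,n}$ for accessible nodes $m<n$. We fix constants $1\le\omega\le\chi$. We call the input *regular* if it has a common transmission cost, all its rates are at most $\chi$, and its rates between fog nodes lie in $[1/\omega,\omega]$.

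For a nonempty set $\mathcal R\subset(0,\chi]$, define
$$k(\mathcal R)=\max\{k:\ \mathcal R\text{ contains }k\text{ points at pairwise distance at least }k\sigma/T\}.\tag{1}$$

## V. Algorithm Design

### A. Backlog Control with Sticky Prices

LAGO prices each node's energy at its backlog, so every fluctuation moves the price ratios. We instead make the ratios stick near the exchange rates seen so far. Set
$$\bar\omega=(1+1/N)\omega,\qquad\Lambda=6\sigma N\bar\omega^N,\qquad\beta=\sigma/\log(3T).$$

The *range* of a pair $m<n$ is $(0,2\chi)$ if $m=0$, and $(1/\bar\omega,\bar\omega)$ otherwise. Each pair stores a list of open subintervals of its range, initially empty. Each endpoint $r$ of a stored interval contributes the vector $g=u_n-ru_m$ to a list $\mathcal G$. Define
$$\Phi(x)=\max_{p}\Big\{p\cdot x-\Lambda\sum_{g\in\mathcal G}|p\cdot g|-\beta\sum_np_n\log p_n\Big\},\tag{2}$$
where $p$ ranges over probability vectors on the nodes. Let $p(x)$ be the maximizer.

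**Algorithm 1: Sticky-Price Offloading (SPO).** In each slot $t$:

1. Examine the current exchange rates one at a time. If a rate $r$ lies in no stored interval of its pair, store $(r-j\sigma/T,\ r+j\sigma/T)$ intersected with the range. Here $j-1$ is the number of intervals that the pair already has.
2. Compute $p=p(Q(t))$ from the concave program (2).
3. Assign each task $i$ to an accessible node minimizing $p\cdot e_{i,n}$.

### B. Online Learning with a Hindsight-Tuned Weight

Our second scheme applies to all $\sigma$-feasible inputs. It lowers the weight on latency when it is ahead of the best feasible schedule in hindsight. Set
$$\zeta=\log\big(4(N+1)a_{\max}T^2\big),\qquad\theta=\max\Big\{2\sigma,\sqrt{5\sigma T/\log(2N+4)}\Big\}.$$
If node $n$ has $h$ observations at the start of a slot, with empirical means $\bar\phi_n$ and $\bar\rho_n$, put
$$\hat\phi_n=\big[\bar\phi_n-\phi_{\max}\sqrt{\zeta/(2h)}\big]^+,\qquad\hat\rho_n=\big[\bar\rho_n-\rho_{\max}\sqrt{\zeta/(2h)}\big]^+.$$
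Both are zero if $h=0$. Substituting them in $d_{i,n}$ gives estimates $\hat d_{i,n}$ for that slot's tasks. These estimates are never revised.

**Algorithm 2: Hindsight-Tuned Offloading (HTO).** In each slot $t$:

1. By linear programming, find the least total estimated latency of a $\sigma$-feasible schedule for slots $0,\dots,t-1$.
2. Let $G(t)$ be the scheme's own total estimated latency minus this value. Set $V(t)=e^{G(t)/\theta}$.
3. Assign each task $i$ to an accessible node minimizing $\sinh(Q(t)/\theta)\cdot e_{i,n}+V(t)\hat d_{i,n}$, with $\sinh$ applied coordinatewise.

## VI. Theoretical Analysis

The lower bounds in Theorems 1 and 2 hold even for schemes that randomize, split tasks, and know the possible coefficients.

### A. The Backlog Law

**Theorem 1.** *Let $\mathcal R\subset(0,\chi]$ be nonempty, and let $k=k(\mathcal R)$.*

*(a) For any budgets and any regular $\sigma$-feasible input with rates in $\mathcal R$, SPO satisfies*
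$$B(T)\le270\,\chi\,\omega^NN^2\,\sigma k.$$

*(b) Let $b_0=b_1=1/(6\chi)$. For every online scheme, some such input gives*
$$\mathbb E B(T)\ge\sigma k/(2500\chi^3).$$

For (a), we show that moving the backlog vector by $2\sigma$ cannot carry a price ratio across a stored endpoint. SPO therefore chooses almost as well as if it knew the clairvoyant backlog. For (b), we repeatedly offer a choice and then arrange the future so that the less likely option was correct. The details are in Appendices A and B.

*Remark 1:* For fixed $N,\chi,\omega$ and large $T/\sigma$, the optimal backlog has the following orders.

| Exchange rates | Backlog |
|---|---|
| $M$ fixed points | $\sigma M$ |
| $\{2^{-j}:j\ge1\}$ | $\sigma\log(T/\sigma)$ |
| $\{1/j:j\ge1\}$ | $\sigma^{2/3}T^{1/3}$ |
| An interval | $\sqrt{\sigma T}$ |

If $\gamma$-separated subsets of $\mathcal R$ have $O(\gamma^{-d})$ points, then (1) gives $k^{1+d}=O((T/\sigma)^d)$. Conversely, $j$ points at pairwise distance at least $\gamma$ give $k\ge j$ once $T\ge\sigma j/\gamma$. For fixed $\sigma$, it follows that
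$$\limsup_{T\to\infty}\frac{\log k}{\log T}=\frac d{1+d},$$
where $d$ is the upper box dimension of $\mathcal R$. The optimal backlog is bounded in $T$ exactly when $\mathcal R$ is finite.

### B. Node-Dependent Transmission Costs

The *profile* of a slot consists of its accessible set and its energy coefficients.

**Theorem 2.** *Let $N,M\ge2$ be integers and $T\ge36\sigma N^2M^{4N}$. There are budgets and $NM+N+1$ profiles with the following property. For every online scheme, some $\sigma$-feasible input using only these profiles, with $L_i=W_i$, gives*
$$\mathbb E B(T)\ge\sigma M^N/(128N).$$

The proof, in Appendix C, shifts work around a cycle of fog nodes. The transmission costs add along the cycle like the digits of a number, which creates $M^N$ effective exchange rates.

*Remark 2:* If the transmission costs within each of these profiles are raised to a common value, Theorem 1 gives backlog $O(\sigma N^3M)$ on every $\sigma$-feasible input built from them. The exponential growth thus comes from a feature of the model in [1]: choosing a fog node also changes the charge to the device.

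### C. Regret Bound

**Theorem 3.** *Let $U=2\sqrt{5\sigma T\log(2N+4)}+2\sigma\log(2N+4)$. On every $\sigma$-feasible input, HTO satisfies $B(T)\le\sigma+U$ on every sample path, and*
$$R(T)\le U+2\sqrt{2\zeta(N+1)T/a_{\max}}+N+2.$$

Appendix D proves this by bounding a potential maximized over all feasible schedules. For fixed $N$, the backlog is optimal by Theorem 1(b). The dependence of the regret on $T$ is optimal up to $\sqrt{\log T}$, since ordinary bandits already require $\Omega(\sqrt T)$ [14].

**Theorem 4.** *Let $N=\sigma=a_{\max}=1$. There is a constant $c>0$ such that the following hold for LAGO with weight $V>0$ and all large $T$.*

*(a) If $V\ge1$, some $\sigma$-feasible instance gives $B(T)\ge\min\{T,\sqrt{VT}\}/8$.*

*(b) If $V\le c\sqrt T$, some $\sigma$-feasible instance gives $R(T)\ge cT/(V+1)$.*

The proof is in Appendix E.

*Remark 3:* For every $V$, LAGO's worst-case backlog or worst-case regret is therefore $\Omega(T^{2/3})$. Tuning it for regret $T^{1/2+o(1)}$ forces backlog at least $T^{3/4-o(1)}$.

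## VII. Conclusion

Without slack, and with a common transmission cost, the optimal backlog is determined by how many exchange rates can be distinguished within the horizon. In the general model, square-root backlog and regret are attainable together. We have not determined the best dependence on $N$ in Theorem 1, whether $M^N$ is tight in Theorem 2, or what regret is compatible with backlog below $\sqrt T$.

## Appendix A: Proof of Theorem 1(a)

The entropy term makes the maximizer in (2) unique and strictly positive. Hence $\Phi$ is differentiable with gradient $p(x)$, nondecreasing, and $1$-Lipschitz in $\|\cdot\|_\infty$.

The optimality conditions give numbers $f_g\in[-\Lambda,\Lambda]$ such that $f_g\,(p\cdot g)=\Lambda|p\cdot g|$ and
$$x_n=\Phi(x)+\sum_gf_gg_n+\beta\log p_n\qquad\text{for every }n.\tag{3}$$
To see that the additive constant is $\Phi(x)$, multiply by $p_n$ and sum.

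### A. Price Ratios Do Not Cross Stored Endpoints

**Lemma 1.** *If $\|x-x'\|_\infty\le2\sigma$, then $(p(x)\cdot g)(p(x')\cdot g)\ge0$ for every $g\in\mathcal G$.*

*Proof.* Use primes for quantities at $x'$. Put $\lambda_n=\log(p'_n/p_n)$ and $\Delta_g=f'_g-f_g$. Subtracting the two instances of (3) gives
$$\sum_g\Delta_gg_n\le4\sigma-\beta\lambda_n.\tag{4}$$
The conditions on $f_g$ and $f_g'$ give
$$\Delta_g\,(p'\cdot g)\ge0\ge\Delta_g\,(p\cdot g).\tag{5}$$

Regard each $g$ as an edge joining its two nodes. If those nodes are $n$ and $l$, in either order, then (5) yields
$$0\le\Delta_g(p'-e^{\lambda_l}p)\cdot g=\Delta_gg_np_n(e^{\lambda_n}-e^{\lambda_l}).$$
Consequently,
$$\lambda_n>\lambda_l\quad\Longrightarrow\quad\Delta_gg_n\ge0.\tag{6}$$

Multiply (4) by $p'_n$ and sum over the nodes that maximize $\lambda_n$. On the left, edges within this set contribute nonnegative terms by (5), and edges leaving it do so by (6). Thus $\beta\max_n\lambda_n\le4\sigma$. Exchanging $x$ and $x'$ gives $\beta\min_n\lambda_n\ge-4\sigma$. Therefore
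$$\sum_g\Delta_gg_n\le8\sigma\qquad\text{for every }n.\tag{7}$$

Suppose that an edge $g^\circ$ violates the lemma. Then $|\Delta_{g^\circ}|=2\Lambda$, and its two nodes have different values of $\lambda$. Choose a threshold strictly between these values and different from every $\lambda_n$. Let $S$ be the set of nodes above the threshold. Exchanging $x$ and $x'$ negates $\lambda$ and lets us replace $S$ by its complement, so we may assume $0\notin S$. Let $a$ be the node of $g^\circ$ in $S$.

We construct $w\ge0$, supported on $S$, such that $\Delta_g(w\cdot g)\ge0$ for every edge within $S$. When $\Delta_g\ne0$, this condition has the form $w_n\ge\mu w_l$. Here $0<\mu\le\bar\omega$, because both nodes are fog nodes. Represent the condition by an arc from $l$ to $n$ with gain $\mu$.

By (5), the positive vector $p'$ satisfies all these conditions. Hence no directed cycle has a product of gains greater than one. Let $w_n$ be the largest product of gains along a directed path from $a$ to $n$, or zero if there is no such path. Then $w$ satisfies the conditions, $w_a=1$, and $w_n\le\bar\omega^{N-1}$.

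Every term of $\sum_g\Delta_g(w\cdot g)$ is now nonnegative: by construction for edges within $S$, and by (6) for edges leaving $S$. Since $a$ is a fog node, $|g^\circ_a|\ge1/\bar\omega$. Using (7),
$$2\Lambda/\bar\omega\le\sum_g\Delta_g(w\cdot g)\le8\sigma N\bar\omega^{N-1}.$$
This contradicts $\Lambda=6\sigma N\bar\omega^N$. ∎

### B. Number of Stored Intervals

Suppose that a pair stores $J$ intervals. The rate that created the $j$th interval is at distance at least $j\sigma/T$ from each rate that created a later one. The last $\lceil J/2\rceil$ of these rates are therefore pairwise at least $\lceil J/2\rceil\sigma/T$ apart. By (1), $J\le2k$.

Every stored interval thus has length at most $4\sigma k/T$. Each node meets at most $4kN$ edges, whose coordinates are at most $2\chi$ in absolute value. In (3) we therefore have
$$\Big|\sum_gf_gg_n\Big|\le A:=8\chi Nk\Lambda.\tag{8}$$

### C. Growth of the Potential

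Fix a $\sigma$-feasible schedule, with consumption $E^*$ and queues $Q^*$. In slot $t$, put
$$z(t)=Q(t)-Q^*(t),\qquad y=z(t)+E(t)-E^*(t).$$
Adding vectors to $\mathcal G$ can only decrease $\Phi$, so we work with the list after Step 1. Let $p'$ be the price at any point of the segment from $z(t)$ to $y$. That point is within $\sigma+1\le2\sigma$ of $Q(t)$, so Lemma 1 applies to $p'$ and $p=p(Q(t))$.

Consider a task that SPO assigns to node $a$, and let $a^*$ be another accessible node. If $c_{i,0}\le0$, then $a=0$ and $p'\cdot(e_{i,a}-e_{i,a^*})\le0$. Otherwise, write $\{a,a^*\}=\{m,n\}$ with $m<n$. The rate $r=c_{i,m}/c_{i,n}$ lies in a stored interval $(r^-,r^+)$.

- If $a=n$, then $p_n/p_m\le r<r^+$. Lemma 1 gives $p'_n\le r^+p'_m$.
- If $a=m$, then $p_n/p_m\ge r>r^-$. Lemma 1 gives $p'_n\ge r^-p'_m$.

In both cases, $p'\cdot(e_{i,a}-e_{i,a^*})\le c_{i,n}(r^+-r^-)$. Average over the feasible schedule's assignment, sum over tasks, and integrate along the segment. This gives
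$$\Phi(y)\le\Phi(z(t))+4\sigma k/T.\tag{9}$$

Next, $z_n(t+1)\le y_n$ if $Q_n(t+1)>0$, and $z_n(t+1)\le0$ otherwise. Hence $z(t+1)\le y^+$. Along the segment from $y$ to $y^+$, only nonpositive coordinates change, and each rises by at most $2\sigma$. Wherever $\Phi\ge A+\sigma$, (3) and (8) bound the price of such a coordinate by $e^{-\sigma/\beta}=1/(3T)$. Therefore
$$\Phi(z(t+1))\le\max\{\Phi(y),A+\sigma\}+\sigma(N+1)/T.\tag{10}$$

Initially, $\Phi(0)\le\beta\log(N+1)\le A$. By (9) and (10), $\Phi(z(t))\le A+\sigma(4k+N+2)$ for all $t\le T$. Equation (3) also gives $z_n\le\Phi(z)+A$. Thus
$$B(T)\le2A+\sigma(4k+N+3)\le270\chi\omega^NN^2\sigma k,$$
where we used $\bar\omega^N\le e\,\omega^N$. ∎

## Appendix B: Proof of Theorem 1(b)

### A. A Growth Lemma

**Lemma 2.** *Let $\ell>0$ and $K\ge2$, and let $0=r_0<r_1<\dots<r_K$ have consecutive gaps at least $\gamma$. Start from $(X,Y)=(0,0)$. Suppose that each of $\nu$ rounds begins with $Y<(K-1)\ell$ and, with $j=\lfloor Y/\ell\rfloor+1$, produces numbers satisfying*
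$$|y|\ge2\ell,\qquad x+r_jy\ge-\ell\gamma/2,\qquad x'+ry'\ge0\quad\text{for all }r\in[0,r_K].\tag{11}$$
*The round ends with the update $X\leftarrow X+x+x'$, $Y\leftarrow[Y+y+y']^+$. Then, after these rounds, $X+r_KY\ge\nu\ell\gamma/2$.*

*Proof.* Let $\psi$ be the convex function that vanishes on $(-\infty,0]$, has slope $r_j$ on $[(j-1)\ell,j\ell]$ for $1\le j<K$, and has slope $r_K$ thereafter.

At least length $\ell$ of the interval between $Y$ and $Y+y$ lies outside the $j$th piece. Hence $\psi(Y+y)-\psi(Y)\ge r_jy+\ell\gamma$. Adding $y'$ changes $\psi$ by $ry'$ for some $r\in[0,r_K]$, and taking the positive part leaves $\psi$ unchanged. So $X+\psi(Y)$ grows by at least $\ell\gamma/2$ per round. Finally, $\psi(Y)\le r_KY$. ∎

### B. Construction of the Input

Write $b=1/(6\chi)$ for the common budget, and let $s=\lfloor\sigma\rfloor$. We use only nodes $0$ and $1$, zero transmission cost, and at most one task per slot. Slots left over after a construction ends are empty.

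If $k\le3\chi$, present $s$ tasks of energy one while the fog node is inaccessible. Every schedule has backlog $s(1-b)\in[5\sigma/12,\sigma]$, which suffices.

Suppose now that $k>3\chi$. Then $k\ge4$, and $k(k-1)\sigma/T\le\chi$ implies $T\ge6\sigma$. Take $k$ points as in (1) and discard the smallest. The remaining points $r_1<\dots<r_K$ meet the gap condition of Lemma 2 with $K=k-1$ and $\gamma=k\sigma/T$. Put $w=b/\chi$ and $\ell=sw/4$.

A round with index $j$ has two halves, each consisting of $s$ frames of three slots. Each frame of the first half contains:

1. a *test task* with local energy $r_jw$ and fog energy $w$;
2. a *device filler* of energy $3b$, with the fog node inaccessible;
3. a *fog filler* with fog energy $3b$ and exchange rate $r_K$.

The reference schedule offloads all fog fillers. If the scheme offloads at least half of the round's test work in expectation, the reference schedule processes all of that work locally. Otherwise, it offloads all of it.

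In the second half, the test slots are empty. The filler for the node that received the reference schedule's test work is reduced by the energy of one test task there. The scheme's behavior in the first half does not depend on later data, so this recursively defines a deterministic input.

The reference schedule spends exactly its budget in each round. Its cumulative excess at either node stays in $[-2b,(s+2)b]$. Its backlog is therefore at most $(s+4)b\le\sigma$.

Let $(x,y)$ be the scheme's expected consumption minus the reference consumption on the round's test tasks, at nodes $0$ and $1$. Define $(x',y')$ in the same way for the fillers. Then $|y|\ge sw/2=2\ell$ and $x+r_jy=0$. Also, $(x',y')$ is a nonnegative multiple of $(r_K,-1)$. Thus (11) holds.

Both $X$ and $Y$ are expected excesses over budget on deterministic intervals, so both are at most $\mathbb EB(T)$. If $Y$ reaches $(K-1)\ell\ge k\ell/2$, we stop. Otherwise, we run $\lfloor T/(6s)\rfloor\ge T/(12\sigma)$ rounds, and Lemma 2 gives $(1+\chi)\mathbb EB(T)\ge k\ell/24$. Since $\ell\ge\sigma/(48\chi^2)$, both cases give the claimed bound. ∎

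## Appendix C: Proof of Theorem 2

We describe energies and budgets that are eight times too large, and rescale at the end. Set
$$K=M^N,\quad r_j=j/K,\quad\gamma=1/K,\quad s=\lfloor\sigma\rfloor,\quad\ell=s/4,\quad\alpha=1/(8NK^2).$$
The budgets are $b_0=\alpha/N$ and $b_n=1/N$ for $n\ge1$. For $1\le j\le K$, write $r_j=a_1+\dots+a_N$, where
$$a_n\in M^{-n}\{0,\dots,M-1\}\quad(n<N),\qquad a_N\in M^{-N}\{1,\dots,M\}.$$

**Profiles.** In test profile $(n,a_n)$, the accessible fog nodes are $n$ and its cyclic successor. A unit task has three options:

- *Stay:* spend $1$ at node $n$ and transmission energy $\alpha a_n$.
- *Shift:* spend $1$ at the successor, with no transmission energy. For $n=N$, spend $1+\alpha$ at node $1$ instead.
- *Local:* spend $2$ at the device.

There are also $N+1$ filler profiles. In one, only the device is accessible. In each of the others, one fog node is accessible, transmission is free, and local energy is twice the fog energy.

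**Rounds.** A round with index $j$ begins with $s/\alpha$ test frames of $N$ slots. Each frame has one unit task of each profile $(n,a_n)$, using the digits of $r_j$. The reference schedule either always stays or always shifts. At the end of this test phase, its excess over budget is, respectively,
$$(s(r_j-1),0,\dots,0)\qquad\text{or}\qquad(-s,s,0,\dots,0).$$

Let $\delta_n$ be the scheme's expected consumption minus the reference consumption at node $n$ during the test phase. Put $x=\delta_0$ and $y=\sum_{n\ge1}\delta_n$. The two reference options differ by $s$ in total fog energy, so we can choose one with $|y|\ge s/2=2\ell$.

The round ends with $s$ frames of $N+1$ slots, with one filler for each node in each frame. The reference schedule serves each filler at its intended node. The filler for node $n$ has energy $(N+1)b_n$ minus $1/s$ times that node's excess above. These energies are positive, and they return every excess to zero.

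Every option has total energy at most $3$. The reference schedule's cumulative excess stays in $[-s-3,s+3]$, so its backlog is at most $8\sigma$. After division by eight, the input is normalized and $\sigma$-feasible.

**Verification of (11).** Define prices $p_0=1$, $p_1=r_j$, and $p_{n+1}=p_n+\alpha a_n$ for $1\le n<N$. Staying and shifting have equal price in every test profile of the round. For $n=N$, this is the identity $p_N+\alpha a_N=(1+\alpha)r_j$. Local processing costs at least as much. Hence $p\cdot\delta\ge0$, that is,
$$x+r_jy\ge-\sum_{n=2}^N(p_n-r_j)\delta_n,\qquad\text{where }0\le p_n-r_j\le\alpha.$$

For $n\ge2$, the reference schedule spends exactly its budget in the test phase. If some such $\delta_n$ exceeds $sK$, the expected backlog exceeds $sK$, and we stop. Otherwise, $x+r_jy\ge-N\alpha sK=-\ell\gamma/2$. The corresponding filler difference $(x',y')$ is a nonnegative multiple of $(2,-1)$. Thus (11) holds.

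Run up to $4K^2$ rounds, stopping also if $Y\ge(K-1)\ell$. Each round has at most $9\sigma N^2K^2$ slots, so they fit within $T$. If all rounds are completed, Lemma 2 gives $X+Y\ge2K\ell$.

As in Appendix B, $X\le\mathbb EB(T)$ and $Y\le N\,\mathbb EB(T)$. In every case, therefore, $\mathbb EB(T)\ge(K-1)\ell/N$. Dividing by eight leaves at least $\sigma K/(128N)$. ∎

## Appendix D: Proof of Theorem 3

### A. Backlog and Estimated Regret

Fix a sample path. For a $\sigma$-feasible schedule $\pi$ of the first $t$ slots, let $z^\pi=[Q(t)-Q^\pi(t)]^+$. Let $G_\pi$ be HTO's total estimated latency minus that of $\pi$. Then $Q_n-\sigma\le z_n^\pi\le Q_n$ and $G(t)=\max_\pi G_\pi$. Define
$$P_\pi(t)=\sum_n\cosh(z_n^\pi/\theta)+e^{G_\pi/\theta},\qquad P(t)=\max_\pi P_\pi(t),$$
$$S=\sum_n\cosh(Q_n(t)/\theta)+V(t).$$
Using a schedule that attains $G(t)$, we obtain $S\le e^{\sigma/\theta}P(t)$.

Now let $\pi$ be $\sigma$-feasible for $t+1$ slots, and hence also for $t$ slots. Let $v\in[-1,1]^{N+2}$ be HTO's energy vector and estimated latency in slot $t$, minus those of $\pi$. Put
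$$w=(\sinh(Q(t)/\theta),V(t)),\qquad w^\pi=(\sinh(z^\pi/\theta),e^{G_\pi/\theta}).$$
The selection rule gives $w\cdot v\le0$.

The vector $w-w^\pi$ is nonnegative. Its energy coordinates sum to at most $\sigma S/\theta$, and its last coordinate is at most $S-P_\pi(t)$. Thus
$$w^\pi\cdot v\le\|w-w^\pi\|_1\le e^{2\sigma/\theta}P(t)-P_\pi(t).\tag{12}$$

The queue recursion gives $z_n^\pi(t+1)\le|z_n^\pi(t)+v_n|$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to each exponential in $P_\pi$. With (12), this yields
$$P_\pi(t+1)\le(1+\theta^{-2}-\theta^{-1})P_\pi(t)+\theta^{-1}e^{2\sigma/\theta}P(t)\le(1+5\sigma/\theta^2)P(t).$$
The last step uses $e^{2\sigma/\theta}\le1+4\sigma/\theta$ and $\sigma\ge1$.

Since $P(0)=N+2$, we have $P(t)\le(N+2)e^{5\sigma T/\theta^2}$ for all $t\le T$. Every $z_n^\pi$ and every $G_\pi$ is therefore at most
$$\theta\log(2N+4)+5\sigma T/\theta\le U.$$
Hence $B(T)\le\sigma+U$ and $G(T)\le U$.

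### B. Learning Error

Apply Hoeffding's inequality to each parameter and each sample count $h\le a_{\max}T$. With probability at least $1-1/T$, all empirical means lie within their confidence radii. On this event,
$$0\le d_{i,n}-\hat d_{i,n}\le\min\{1,\sqrt{2\zeta/h}\}/a_{\max},$$
where $h$ is node $n$'s count at the start of the slot.

For the $j$th task served at a node, $h\ge j-a_{\max}$. A node that serves $T_n$ tasks thus contributes at most $1+2\sqrt{2\zeta T_n}/a_{\max}$ to HTO's total estimation error. By the Cauchy–Schwarz inequality, the sum over nodes is at most
$$N+1+2\sqrt{2\zeta(N+1)T/a_{\max}}.$$
On the same event, the benchmark's estimated latency is at most its mean latency. Adding $G(T)\le U$, and at most one for the complementary event, proves the regret bound. ∎

## Appendix E: Proof of Theorem 4

LAGO assigns a task to a node minimizing $\tilde Q(t)\cdot e_{i,n}+V\hat d_{i,n}$. Its estimates have the form in Section V-B, with $3\log t$ in place of $\zeta$.

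Take $L_i=W_i\le1$ and deterministic observations, with $\phi_0=\phi_{\max}=3/4$ and $\phi_1=\rho_1=\rho_{\max}=1/8$. Offloading a task then saves latency $W_i/2$.

**(a)** Put $\xi=\frac14\min\{1,\sqrt{V/T}\}$. Every slot has a unit task, with
$$b_0=b_1=\kappa_0=\kappa_1=1/4,\qquad\eta_1=1/4+\xi.$$
Processing everything locally gives zero backlog.

Under LAGO, $\tilde Q_0\le1/4+\xi T$ and $\tilde Q_1\le1/4$. The extra energy price of offloading is therefore
$$\xi\tilde Q_0+\tilde Q_1/4\le V/16+1/8\le V/4.$$
The estimated latency of offloading is at most $1/4$, so LAGO processes a task locally only if $\hat\phi_0\le1/2$. This happens at most $1+14\log T$ times. Each other slot adds $\xi$ to $Q_0$, and $Q_0$ never decreases. For large $T$, we get $B(T)\ge\xi T/2$.

**(b)** Put $\kappa_0=\eta_1=0$, $b_1=1/6$, $K=\lceil36V\rceil+26$, and $r_j=1/2+j/(2K)$ for $1\le j\le K$. Realize a task with fog energy $q\le1/2$ and rate $r\in[1/2,1]$ by taking $\kappa_1=1/(2r)$ and $W_i=2rq$. Processing it locally adds latency $rq$.

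Use the rounds of Appendix B with $\chi=s=1$, leaving the device filler slots empty. Let the added latency play the role of device energy. Then (11) holds with $\ell=1/24$ and $\gamma=1/(2K)$. The quantity $X$ is now LAGO's latency minus that of a feasible schedule, so $R(T)\ge X$.

LAGO offloads only when $\tilde Q_1\kappa_1\le3V/4$, and $\kappa_1\ge1/2$. Hence $Y\le3V/2+1<(K-1)\ell$ throughout. Lemma 2 gives
$$R(T)\ge\frac{\lfloor T/6\rfloor}{96K}-\frac{3V}2-1.$$
For a sufficiently small constant $c>0$ and large $T$, this is at least $cT/(V+1)$ whenever $V\le c\sqrt T$. ∎
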